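\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Gal}{Gal}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\SO}{SO}

\title{Understanding When Linear Classifier-Free Guidance\\ Has a Closed Form}
\author{Claude}
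\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Wang and Qu explain classifier-free guidance (CFG) through a Gaussian model, and solve its sampling ODE when the conditional and unconditional covariances commute. We determine how far this solution can be extended. A closed form is any function of the noise level built from algebraic operations, exponentials and indefinite integrals. For the deterministic sampler with constant guidance strength $\gamma>0$ in dimension $d\ge2$, we prove three results. (i) The flow has a closed form for all $\gamma$ exactly when the space splits orthogonally into common principal components and invariant planes on which the two covariances have the same eigenvalues. Any other pair has a closed form for only finitely many $\gamma$ in each bounded interval. (ii) If all $2d$ eigenvalues are distinct and neither $2\gamma$ nor $3\gamma$ is an integer, a closed form exists only when the covariances commute. This fails at $\gamma=1/2$ and $\gamma=3$. (iii) For every $\gamma$, distinct means and almost every pair of covariances, the entropy formula accounts for all polynomial relations between the guided mean, the guided covariance and closed-form functions. This remains true if solutions of all linear ODEs of order below $d$ count as closed forms. In particular, for such pairs there is no closed form for the variance along a contrastive principal component, for the mean shift, or for the Fr\'echet distance to the class.
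\end{abstract}

\tableofcontents

\section{Introduction}

A diffusion model turns noise into data by following the scores of the smoothed densities $p(x;\sigma)$ as the noise level $\sigma$ decreases \cite{song,karras}. Classifier-free guidance (CFG) \cite{ho} extrapolates from the unconditional score past the score of a class $c$. With strength $\gamma>0$, its deterministic sampler is
\begin{equation}\label{eq:cfg}
\frac{dx}{d\sigma}=-\sigma\bigl[(1+\gamma)\nabla\log p(x\mid c;\sigma)-\gamma\nabla\log p(x;\sigma)\bigr].
\end{equation}

Much of what is understood about \eqref{eq:cfg} comes from Gaussian models that can be solved exactly. Without guidance, every Gaussian model is solvable \cite{wang,pierret}. With guidance, the work \cite{bradley} solves one-dimensional examples. Li, Wang and Qu \cite{li} consider general covariances $\Sigma_c,\Sigma_{uc}$ and decompose the guidance into a mean shift and two terms that act along \emph{contrastive principal components} (CPCs). Their Theorem~1 integrates the ODE when $\Sigma_c$ and $\Sigma_{uc}$ commute, and shows that positive CPCs are then amplified and negative ones suppressed. They also remark, without proof, that an interpretable solution requires some structural assumption.

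Later exact Gaussian analyses keep the commuting assumption, both for the stochastic sampler \cite{ventura} and for the deterministic one \cite{zhang}. The work \cite{jiang} represents the guided density for general data, but through an integral along the guided trajectory, which must itself be found. This leaves two questions:
(i) \emph{For which covariances can linear CFG be solved in closed form?} and
(ii) \emph{when it cannot, which statistics of the samples still have a formula?}

For the first question, we find that the commuting solution extends to exactly one further building block that works at all strengths. It is a plane on which one covariance is a rotation of the other. Further closed forms do exist, but for each pair they occur only at isolated strengths. For the second question, the entropy always has a formula, by Liouville's identity. We show that for generic covariances nothing else does, in a precise algebraic sense.

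Our approach is to let $\sigma^2$ be complex. The guided ODE is then singular at the negatives of the covariance eigenvalues, and differential Galois theory \cite{vdps} reduces both questions to the way solutions change around these points. The closest general criteria are those of Ilyashenko and Khovanskii (see \cite{khovanskii}) and of Gontsov and Vyugin \cite{gontsov}. Under smallness conditions on the residues or exponents, they show that solvability is equivalent to simultaneous triangularizability of the residues. Our exponents grow with $\gamma$, and Proposition~\ref{prop:examples} shows that this equivalence fails for CFG. We use instead the fact that the residues come from the spectral projectors of two symmetric matrices.

\paragraph{Contributions.} For Gaussian models in dimension $d\ge2$, with the deterministic sampler and constant $\gamma>0$:
\begin{itemize}[leftmargin=*]
\item We classify the covariance pairs, singular ones included, that are solvable for all $\gamma$, and give their solution (Theorem~\ref{thm:class}).
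\item For a single $\gamma$ with $2\gamma,3\gamma\notin\Z$ and $2d$ distinct eigenvalues, we prove that the commuting assumption of \cite{li} is necessary (Theorem~\ref{thm:fixed}). Explicit examples show that some restriction on $\gamma$ is needed.
\item For every $\gamma$, distinct means and almost every covariance pair, we prove that the entropy formula is the only explicit algebraic constraint on the guided law, even if special functions of order below $d$ are allowed (Theorem~\ref{thm:entropy}). When $\gamma$ is not a fraction with denominator at most $d$, we give a checkable sufficient condition on the pair.
\end{itemize}

\section{Preliminaries}

\subsection{The Linear Guided Flow}

Let the conditional and unconditional laws be $\mathcal N(\mu_c,A)$ and $\mathcal N(\mu_{uc},B)$, where $A=\Sigma_c$ and $B=\Sigma_{uc}$ are real positive semidefinite $d\times d$ matrices. Put
\[
s=\sigma^2,\qquad z=x-\mu_c,\qquad \delta=\mu_c-\mu_{uc},\qquad p=\tfrac{1+\gamma}2,\qquad q=-\tfrac\gamma2 .
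\]
We write $A+s$ for $A+sI$ and use a prime for $d/ds$. Then \eqref{eq:cfg} becomes
\begin{equation}\label{eq:ode}
z'=M(s)z+q(B+s)^{-1}\delta,\qquad M(s)=p(A+s)^{-1}+q(B+s)^{-1}.
\end{equation}
Sampling starts at a level $S>0$ and runs down to $0$. The \emph{flow} $\Phi$ solves $\Phi'=M\Phi$ with $\Phi(S)=I$, and
\begin{equation}\label{eq:affine}
z(s)=\Phi(s)z(S)+\psi(s),\qquad \psi(s)=q\,\Phi(s)\int_S^s\Phi(u)^{-1}(B+u)^{-1}\delta\,du .
\end{equation}
We initialize with any nondegenerate Gaussian $\mathcal N(m_S,C_S)$, for example $\mathcal N(0,SI)$. The sample at level $s$ then has law $\mathcal N(m(s),C(s))$, where
\begin{equation}\label{eq:law}
m=\mu_c+\Phi(m_S-\mu_c)+\psi,\qquad C=\Phi C_S\Phi^T .
\end{equation}
Liouville's identity $(\log\det\Phi)'=\tr M$ gives the determinant, and hence the entropy, for every pair:
\begin{equation}\label{eq:det}
\det C(s)=\det C_S\,\Bigl(\frac{\det(A+s)}{\det(A+S)}\Bigr)^{1+\gamma}\Bigl(\frac{\det(B+s)}{\det(B+S)}\Bigr)^{-\gamma}.
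\end{equation}

\subsection{Closed-Form Functions}

\begin{definition}\label{def:tower}
Let $r\ge1$. An \emph{$r$-tower} is a chain $\CC(s)=\LL_0\subset\dots\subset\LL_n$ of differential fields of meromorphic functions on a disc centered in $(0,S)$. Each $\LL_{k+1}$ is obtained by adjoining to $\LL_k$ one function and its derivatives. That function must be algebraic over $\LL_k$, or an antiderivative of an element of $\LL_k$, or a solution of a homogeneous linear ODE of order at most $r$ over $\LL_k$. A scalar or matrix function is \emph{$r$-explicit} if its entries lie in the top field of an $r$-tower. It has a \emph{closed form} if it is $1$-explicit.
\end{definition}

Closed forms are the classical Liouvillian functions. They include real powers, logarithms, eigendecompositions and nested unevaluated integrals, so they include the solution in \cite{li}. The larger classes follow Singer \cite{singer}. For instance, Bessel, Gauss hypergeometric and Heun functions are $2$-explicit. It makes no difference whether the variable is $\sigma$ or $s$. By \eqref{eq:affine}, if $\Phi$ has a closed form, then so does every guided trajectory.

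\subsection{Monodromy and the Galois Group}

Let $P_\lambda$ and $Q_\lambda$ be the orthogonal projectors onto $\ker(A-\lambda)$ and $\ker(B-\lambda)$. Then
\begin{equation}\label{eq:fuchs}
M(s)=\sum_\lambda\frac{pP_\lambda+qQ_\lambda}{s+\lambda}.
\end{equation}
A linear system whose coefficient is such a sum of simple poles is called \emph{Fuchsian}. Analytic continuation along a loop $\ell$ based at $S$ and avoiding the poles turns $\Phi$ into $\Phi\rho(\ell)$ for a constant matrix $\rho(\ell)$. These matrices form the \emph{monodromy group} $\Gamma$. It is generated by the matrices $g_\lambda$ of simple loops around the points $-\lambda$. We choose these loops so that their product, in some order, is a large circle.

A group is \emph{virtually solvable} if it has a solvable subgroup of finite index. An invertible matrix $g$ is a \emph{pseudo-reflection} if $g-I$ has rank one, and a \emph{transvection} if also $\det g=1$. An irreducible linear group is \emph{primitive} if it permutes the summands of no nontrivial direct sum decomposition. Besides the Galois correspondence and Clifford's theorem, we use the following classical results.

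\begin{fact}[Schlesinger; Picard, Vessiot and Kolchin; see {\cite[Chs.~1, 5]{vdps}}]\label{fact:galois}
The differential Galois group of a Fuchsian system over $\CC(s)$ is the Zariski closure of its monodromy group. A fundamental matrix has a closed form if and only if the monodromy group is virtually solvable.
\end{fact}

\begin{fact}[Mal'cev; Platonov; see {\cite[Chs.~3, 10]{wehrfritz}}]\label{fact:index}
A virtually solvable subgroup of $\GL_d(\CC)$ has a triangularizable subgroup whose index is bounded in terms of $d$. Hence there is $n=n(d)\ge1$ such that, in every such group, the $n$-th powers are simultaneously triangularizable.
\end{fact}

\begin{fact}[Shephard and Todd \cite{st}]\label{fact:st}
For each $k\ge2$ there are, up to conjugacy, finitely many finite primitive subgroups of $\GL_k(\CC)$ generated by pseudo-reflections. Their pseudo-reflections have order at most $5$ if $k=2$, and at most $3$ if $k\ge3$.
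\end{fact}

\section{Classifying the Solvable Models}

We first identify the pairs that are solvable at all guidance strengths (Section~\ref{sec:all}). We then fix the strength and examine the exceptions (Section~\ref{sec:fixed}).

\subsection{Only One New Block Is Solvable at All Strengths}\label{sec:all}

\begin{definition}
A \emph{twisted plane} is a two-dimensional subspace, invariant under $A$ and $B$, on which $A$ and $B$ have the same two eigenvalues. The pair $(A,B)$ \emph{splits} if $\R^d$ is an orthogonal sum of common eigenlines and twisted planes.
\end{definition}

\begin{theorem}\label{thm:class}
Let $A$ and $B$ be positive semidefinite.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $(A,B)$ splits, then for every $\gamma>0$ the flow has the closed form
\begin{equation}\label{eq:logformula}
\Phi(s)=\exp\bigl(J(s)-J(S)\bigr),\qquad J(s)=\tfrac{1+\gamma}2\log(A+s)-\tfrac\gamma2\log(B+s).
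\end{equation}
\item If $(A,B)$ does not split, then each bounded interval contains only finitely many $\gamma>0$ for which the flow has a closed form.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:class}. On a common eigenline, \eqref{eq:logformula} is the solution of \cite{li}. On a twisted plane with eigenvalues $a>b$, write $A=aP+b(I-P)$ and $B=aQ+b(I-Q)$, where $P$ and $Q$ project onto lines at an angle $\varphi$. The formula becomes
\begin{equation}\label{eq:twisted}
\Phi(s)=\Bigl(\frac{a+s}{a+S}\Bigr)^{R/2}\Bigl(\frac{b+s}{b+S}\Bigr)^{(I-R)/2},\qquad R=(1+\gamma)P-\gamma Q .
\end{equation}
Since $\tr R=1$ and $\det R=-\gamma(1+\gamma)\sin^2\varphi$, the eigenvalues of $R$ are $1+\tilde\gamma$ and $-\tilde\gamma$, where $\tilde\gamma\ge0$ solves
\begin{equation}\label{eq:eff}
\tilde\gamma(1+\tilde\gamma)=\gamma(1+\gamma)\sin^2\varphi .
\end{equation}
The synthetic example of \cite{li}, with variances $(10,3)$ and $(3,10)$, is the case $\varphi=\pi/2$. An angle $0<\varphi<\pi/2$ has two effects:
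\begin{itemize}[leftmargin=*]
\item \textbf{The strength is reduced.} The scaling factors are those of the case $\varphi=\pi/2$ at the smaller strength $\tilde\gamma$.
\item \textbf{The leading direction depends on $\gamma$.} It is the top eigenvector of $(1+\gamma)A-\gamma B$. This is the leading principal component of the class at $\gamma=0$. It reaches the positive CPC, the top eigenvector of $A-B$, only as $\gamma\to\infty$.
\end{itemize}

\subsection{At a Fixed Strength, Distinct Eigenvalues Usually Force Commutation}\label{sec:fixed}

The exceptional strengths in Theorem~\ref{thm:class}(b) may depend on the pair. When no eigenvalue is repeated, they lie in one fixed set, whatever the pair and the dimension.

\begin{theorem}\label{thm:fixed}
Suppose that the $2d$ eigenvalues of $A$ and $B$ are distinct and that neither $2\gamma$ nor $3\gamma$ is an integer. Then the flow has a closed form if and only if $AB=BA$.
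\end{theorem}

Exceptional strengths do occur, in both theorems.

\begin{proposition}\label{prop:examples}
The following pairs do not split, yet their flows have closed forms at the stated strengths. In (a) and (b) the four eigenvalues are distinct.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $A=\left(\begin{smallmatrix}2&-1\\-1&1\end{smallmatrix}\right)$ and $B=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, at $\gamma=1/2$.
\item $A=\left(\begin{smallmatrix}9&4\\4&9\end{smallmatrix}\right)$ and $B=\left(\begin{smallmatrix}1&0\\0&7\end{smallmatrix}\right)$, at $\gamma=3$.
\item $A=a\,uu^T$ and $B=b\,vv^T$, with distinct $a,b>0$ and unit vectors $u,v\in\R^2$ at an angle $\varphi\in(0,\pi/2)$, at each of the infinitely many $\gamma$ for which $\tilde\gamma$ in \eqref{eq:eff} is a positive even integer.
\end{enumerate}
\end{proposition}

Both statements are proved in Appendix~\ref{app:fixed}.

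\section{Investigating the Unsolvable Models}

An explanation of CFG may not need the whole flow. A formula for the variance along one CPC, or for one coordinate of the mean, could be enough. We now rule out such partial solutions for generic pairs.

\subsection{For Generic Pairs, the Entropy Formula Is the Only Relation}

\begin{theorem}\label{thm:entropy}
Let $d\ge2$, $\gamma>0$ and $\mu_c\ne\mu_{uc}$. There is an open set $\mathcal U_{\gamma,d}$ of full Lebesgue measure among pairs of positive definite matrices with the following property. Assume either that
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $(A,B)\in\mathcal U_{\gamma,d}$; or that
\item $\gamma$ is not a fraction with denominator at most $d$, the matrices $A$ and $B$ have no common eigenvalue and no common invariant subspace other than $0$ and $\R^d$, and at least one of them has a simple eigenvalue.
\end{enumerate}
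Let $F(s;m,C)$ be a polynomial in the entries of a vector $m$ and a symmetric matrix $C$, with coefficients in the top field of a $(d-1)$-tower. If $F(s;m(s),C(s))\equiv0$, then, at every $s$ where the coefficients are defined,
\[
F(s;m,C)=0\qquad\text{for all $m$ and all symmetric $C$ with }\det C=\det C(s).
\]
\end{theorem}

The proof is in Appendix~\ref{app:entropy}. It shows that the Galois group of \eqref{eq:ode} contains every affine map of determinant one. Thus an explicit polynomial identity cannot distinguish the guided law from any other Gaussian with the same entropy. The order $d-1$ is optimal, because the entries of $\Phi$ solve linear ODEs of order at most $d$ over $\CC(s)$.

\subsection{Consequences for the CPC Mechanism}

\begin{corollary}\label{cor:stats}
Under the hypotheses of Theorem~\ref{thm:entropy}, none of the following functions of $s$ is $(d-1)$-explicit. In particular, none has a closed form.
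\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The variance $v^TC(s)v$ and the mean $v^Tm(s)$, for any real vector $v\neq0$ that is constant or algebraic in $s$.
\item The total variance $\tr C(s)$, any eigenvalue of $C(s)$, and any eigenvector of $C(s)$.
\item The Kullback--Leibler divergence and the Fr\'echet distance from $\mathcal N(m(s),C(s))$ to $\mathcal N(\mu_c,A+s)$.
\end{enumerate}
\end{corollary}

Item (i) covers the eigenvectors of $A-B$ and also the noise-dependent CPCs of \cite{li}, which are algebraic in $s$. Three further points clarify the scope.
\begin{itemize}[leftmargin=*]
\item \textbf{One CPC is enough to prevent a formula.} Let $A=B+uu^T$, where $B$ has simple spectrum and $u$ is orthogonal to no eigenvector of $B$. If $Ax=\lambda x$ and $Bf=\lambda f$ with $x,f\ne0$, then $(f^Tu)(u^Tx)=0$. This makes $x$ an eigenvector of $B$ orthogonal to $u$, so no eigenvalue is shared. A nonzero common invariant subspace is spanned by eigenvectors of $B$ and contains $u$, so it is $\R^d$. Hypothesis (b) therefore holds for each $\gamma$ it allows, however small $u$ is.
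\item \textbf{Formulas for the final sample are also constrained.} Running the sampler for $(A,B)$ from $S$ to $s$ is the same as running it for $(A+s,B+s)$ from $S-s$ to $0$. A formula for a final statistic in terms of the model parameters would restrict along this line to a formula in $s$.
\item \textbf{Limiting guidance to an interval does not help.} Take $S$ to be the upper end of the interval. The theorem permits any nondegenerate Gaussian there, and it applies on every subinterval.
\end{itemize}

\section{Discussion and Conclusion}

The exact solution of \cite{li} extends to twisted planes, and no other extension is valid on an interval of guidance strengths. For generic covariances, even the individual quantities in the CPC mechanism have no closed form. These results concern exact formulas in the sense of Definition~\ref{def:tower}. They do not exclude inequalities, asymptotics or infinite series, and they do not contradict the experiments of \cite{li}.

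The deterministic sampler is essential to our statements. The reverse SDE has drift matrix $2M$. If $z'=2Mz$, then $y=(A+s)^{-1}z$ satisfies
\[
y'=-\gamma(A+s)^{-1}(B+s)^{-1}(A-B)y .
\]
When $A-B=uu^T$, the scalar $u^Ty$ solves a first-order equation, and the mean and covariance of the SDE follow by integration. So the one-CPC model above is solvable for the stochastic sampler at strengths where it is unsolvable for the deterministic one.

Several questions remain. We do not know whether the condition $3\gamma\notin\Z$ can be removed from Theorem~\ref{thm:fixed}, and we have not listed all solvable pairs at an exceptional strength. We also leave open the classification for stochastic samplers and for general schedules $\gamma(s)$.

\begin{thebibliography}{99}
\bibitem{bh} F.~Beukers and G.~Heckman. Monodromy for the hypergeometric function ${}_nF_{n-1}$. \emph{Invent. Math.} 95 (1989), 325--354.
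\bibitem{bradley} A.~Bradley and P.~Nakkiran. Classifier-free guidance is a predictor-corrector. arXiv:2408.09000, 2024.
\bibitem{cl} E.~A. Coddington and N.~Levinson. \emph{Theory of Ordinary Differential Equations}. McGraw-Hill, 1955.
\bibitem{gontsov} R.~Gontsov and I.~Vyugin. Solvability of linear differential systems in the Liouvillian sense. arXiv:1312.2518, 2013.
\bibitem{ho} J.~Ho and T.~Salimans. Classifier-free diffusion guidance. arXiv:2207.12598, 2022.
\bibitem{jiang} E.~Jiang and Z.~Ma. Analytic distribution of classifier-free guidance for schedule design. arXiv:2607.19725, 2026.
\bibitem{karras} T.~Karras, M.~Aittala, T.~Aila and S.~Laine. Elucidating the design space of diffusion-based generative models. \emph{NeurIPS}, 2022.
\bibitem{katz} N.~M. Katz. \emph{Exponential Sums and Differential Equations}. Princeton University Press, 1990.
\bibitem{khovanskii} A.~Khovanskii. \emph{Topological Galois Theory}. Springer, 2014.
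\bibitem{li} X.~Li, R.~Wang and Q.~Qu. Towards understanding the mechanisms of classifier-free guidance. arXiv:2505.19210, 2025.
\bibitem{pierret} E.~Pierret and B.~Galerne. Diffusion models for Gaussian distributions: exact solutions and Wasserstein errors. arXiv:2405.14250, 2024.
\bibitem{vdps} M.~van der Put and M.~F. Singer. \emph{Galois Theory of Linear Differential Equations}. Springer, 2003.
\bibitem{st} G.~C. Shephard and J.~A. Todd. Finite unitary reflection groups. \emph{Canad. J. Math.} 6 (1954), 274--304.
\bibitem{singer} M.~F. Singer. Solving homogeneous linear differential equations in terms of second order linear differential equations. \emph{Amer. J. Math.} 107 (1985), 663--696.
\bibitem{song} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon and B.~Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem{ventura} E.~Ventura, B.~Achilli, L.~Ambrogioni and C.~Lucibello. Emergence of distortions in high-dimensional guided diffusion models. arXiv:2602.00716, 2026.
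\bibitem{wang} B.~Wang and J.~J. Vastola. The unreasonable effectiveness of Gaussian score approximation for diffusion models and its applications. arXiv:2412.09726, 2024.
\bibitem{wehrfritz} B.~A.~F. Wehrfritz. \emph{Infinite Linear Groups}. Springer, 1973.
\bibitem{zhang} S.~Zhang. Guidance breaks the fitted operator: a terminal-fitted repair for classifier-free guidance. arXiv:2607.07665, 2026.
\end{thebibliography}

\appendix
\begin{center}{\LARGE\bf Appendices}\end{center}

\section{Proof of the Classification (Theorem~\ref{thm:class})}\label{app:class}

\subsection{Split Pairs Are Solvable}

On a common eigenline, or on a twisted plane with a repeated eigenvalue, $M(s)$ is scalar. On any other twisted plane,
\[
M(s)=\frac{R}{2(s+a)}+\frac{I-R}{2(s+b)} .
\]
So the matrices $M(s)$ commute with one another. Since $J'=M$, this gives \eqref{eq:logformula} and \eqref{eq:twisted}. Diagonalizing $R$ shows that the entries have closed forms. This proves (a).

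For (b), suppose that the flow has a closed form for infinitely many $\gamma$ in a bounded interval. We show that $(A,B)$ splits.

\subsection{Solvability Constrains the Spectral Projectors}

We claim that
\begin{equation}\label{eq:triple}
P_aQ_\lambda P_b=0\qquad\text{whenever $a,b,\lambda$ are pairwise distinct.}
\end{equation}

\paragraph{Step 1: a trace identity for periods.}
Write $M=\frac12(A+s)^{-1}-\frac\gamma2K$, where
\[
K=(B+s)^{-1}-(A+s)^{-1}=\sum_\lambda\frac{Q_\lambda-P_\lambda}{s+\lambda}.
\]
Use the fundamental matrix $Y_\gamma=\Phi\cdot(A+S)^{1/2}$, and let $\rho_\gamma(\ell)$ be its monodromy along $\ell$. This is an entire function of $\gamma$. At $\gamma=0$ we have $Y_0=\sum_a\sqrt{a+s}\,P_a$. Call a loop \emph{even} if $Y_0$ returns to itself along it. For an even loop, variation of constants gives
\[
\rho_\gamma(\ell)=I-\tfrac\gamma2\,\Pi(\ell)+O(\gamma^2),\qquad \Pi(\ell)=\int_\ell Y_0^{-1}KY_0\,ds .
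\]

Let $n$ be as in Fact~\ref{fact:index}. For even loops $\ell_1,\dots,\ell_4$, put $X_j(\gamma)=(\rho_\gamma(\ell_j)^n-I)/\gamma$. These functions are entire, with $X_j(0)=-\frac n2\Pi(\ell_j)$. Whenever the flow has a closed form, the $X_j(\gamma)$ are simultaneously triangularizable by Facts~\ref{fact:galois} and~\ref{fact:index}, so
\[
\tr\bigl([X_1,X_2][X_3,X_4]\bigr)=0 .
\]
This entire function has infinitely many zeros in a bounded set. It therefore vanishes identically, and in particular at $\gamma=0$. Let $\mathcal P$ be the complex span of the $\Pi(\ell)$ over even loops. By multilinearity,
\begin{equation}\label{eq:trace}
\tr\bigl([D,X]^2\bigr)=0\qquad\text{for all }D,X\in\mathcal P .
\end{equation}

\paragraph{Step 2: elements of $\mathcal P$.}
Conjugating an even loop by a loop around $-a$ flips the sign of $\sqrt{a+s}$ along it. The outgoing and returning parts of the integral cancel. Hence $\mathcal P$ is stable under conjugation by every matrix $\sum_a\epsilon_aP_a$ with $\epsilon_a=\pm1$. Average these conjugations with weight $1$, or with weight $\epsilon_a\epsilon_b$ for $a\neq b$. It follows that, for each $X\in\mathcal P$,
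\begin{equation}\label{eq:parts}
\sum_aP_aXP_a\in\mathcal P,\qquad P_aXP_b+P_bXP_a\in\mathcal P .
\end{equation}

Now take the even loop that travels to a small circle around $-\lambda$, goes around it twice, and returns. For eigenvalues $a,b$ of $A$, the $(a,b)$ block of the integrand is $\frac{\sqrt{b+s}}{\sqrt{a+s}}P_aKP_b$. If $a=b$, it integrates to $4\pi\ii\,P_a(Q_\lambda-P_\lambda)P_a$. If $a,b,\lambda$ are distinct, the scalar factor is holomorphic at $-\lambda$ with some value $\tau\neq0$, and the block integrates to $4\pi\ii\,\tau P_aQ_\lambda P_b$. By \eqref{eq:parts}, $\mathcal P$ contains
\[
D_\lambda=\sum_cP_c(Q_\lambda-P_\lambda)P_c\quad\text{for every $\lambda$},
\]
and, for distinct $a,b,\lambda$,
\[
X=\tau Z+\tau^{-1}Z^T,\qquad\text{where }Z=P_aQ_\lambda P_b .
\]

\paragraph{Step 3: positivity.}
Fix distinct $a,b,\lambda$ and let $N=[D_a,Z]$. This real matrix is supported in the $(a,b)$ block. As $D_a$ is symmetric, $[D_a,X]=\tau N-\tau^{-1}N^T$. So \eqref{eq:trace} reads $-2\|N\|_F^2=0$, and $N=0$.

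The $(a,a)$ block of $D_a$ is $-P_a(I-Q_a)P_a$, and its $(b,b)$ block is $P_bQ_aP_b$. Therefore
\[
0=\tr(Z^TN)=-\|(I-Q_a)Z\|_F^2-\|ZQ_a\|_F^2 ,
\]
and $Z=Q_aZ$. Since also $Z=P_aZ$ and $Q_\lambda Q_a=0$,
\[
Z^TZ=P_bQ_\lambda P_aZ=P_bQ_\lambda Z=P_bQ_\lambda Q_aZ=0 .
\]
This proves \eqref{eq:triple}.

\subsection{The Constraint Produces a Twisted Plane}

If $A$ and $B$ commute, the pair splits. Otherwise $P_aQ_\lambda P_b\ne0$ for some $a\ne b$ and some $\lambda$. By \eqref{eq:triple} and $\sum_\lambda Q_\lambda=I$,
\[
P_aQ_aP_b=-P_aQ_bP_b\ne0 .
\]
The space $\ran P_b$ has a basis of eigenvectors of $P_bQ_aP_b$. Choose a unit vector $v$ among them with $u:=P_aQ_av\ne0$, and let $t$ be its eigenvalue. By \eqref{eq:triple}, $Q_av=u+tv$. Since $\|Q_av\|^2=v^TQ_av=t$, we get $\|u\|^2=t-t^2$, so $0<t<1$. Also $P_aQ_bv=-u$, and therefore
\[
0=\langle Q_av,Q_bv\rangle=-\|u\|^2+t\|Q_bv\|^2 .
\]
Thus $\|Q_bv\|^2=1-t$, which forces $v=Q_av+Q_bv$.

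The plane $\operatorname{span}(u,v)=\operatorname{span}(Q_av,Q_bv)$ is therefore invariant under both matrices, and each has eigenvalues $a,b$ on it. It is a twisted plane. Its orthogonal complement is invariant and inherits \eqref{eq:triple}. Induction on $d$ completes the proof. \qed

\section{Tools for a Fixed Guidance Strength}\label{app:tools}

From now on, let $\zeta=e^{2\pi\ii p}$ and $\xi=e^{2\pi\ii q}=e^{-\pi\ii\gamma}$. Then $\zeta\xi=-1$, and for each integer $n$,
\begin{equation}\label{eq:orders}
\zeta^{2n}=1\iff\xi^{2n}=1\iff n\gamma\in\Z .
\end{equation}

\subsection{Behavior Near the Singular Points}

We use the standard local theory of a simple pole \cite[Ch.~4]{cl}. Formal power series solutions converge, and the eigenvalues of $g_\lambda$ are the numbers $e^{2\pi\ii\theta}$, where $\theta$ runs over the eigenvalues of the residue.

\begin{lemma}\label{lem:local}
In (a) and (b), suppose that the residue of $M$ at $-\lambda$ is $\theta E$, where $\theta\neq0$ and $E$ is an orthogonal projector.
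\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\theta\notin\Z$, there is a local fundamental matrix $H(s)(s+\lambda)^{\theta E}$ with $H$ holomorphic and $H(-\lambda)=I$. So $g_\lambda$ is conjugate to $e^{2\pi\ii\theta E}$.
\item If $\theta\in\Z$ and $E$ has rank one, then $g_\lambda$ is the identity or a transvection. If moreover $\theta<0$, then $z'=Mz$ has $d-1$ independent solutions holomorphic at $-\lambda$.
\item Near infinity there is a fundamental matrix $s^{1/2}H(s)$ with $H$ holomorphic and invertible at infinity. So the product of the $g_\lambda$, in some order, is $-I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the nonresonant case of the local theory. For (b) with $\theta<0$, each vector in $\ker E$ is the constant term of a power series solution, because $kI-\theta E$ is invertible for all $k\ge1$. So $g_\lambda$ fixes a hyperplane pointwise, and its determinant is $1$. For $\theta>0$, apply this to the adjoint system $y'=-M^Ty$, whose monodromy is $g_\lambda^{-T}$. Part (c) holds because $M(s)-\frac1{2s}I=O(s^{-2})$.
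\end{proof}

\subsection{Invariant Subspaces Have a Degree}

Summing exponents over an invariant subspace is a classical device, going back to the Fuchs relation and used by Bolibruch and in \cite{gontsov}. The bound $N\ge k-n_A$ below is specific to the form \eqref{eq:fuchs}.

\begin{lemma}\label{lem:degree}
Suppose that $A$ and $B$ have no common eigenvalue and that $\gamma\notin\Z$. Let $W$ be a $\Gamma$-invariant subspace of dimension $k\geq1$, and let $n_\lambda$ be the rank of $g_\lambda-I$ on $W$. Let $n_A$ and $n_B$ be the sums of $n_\lambda$ over the eigenvalues of $A$ and of $B$. Then
\[
N=\frac{k-n_A}2+\frac\gamma2(n_B-n_A)
\]
is an integer, and $N\ge\max(0,k-n_A)$. If $N=0$, then $W$ is invariant under $A$ and $B$.
\end{lemma}

\begin{proof}
Write the residue at $-\lambda$ as $\theta_\lambda E_\lambda$, where $\theta_\lambda\in\{p,q\}$ is not an integer. For a basis $w_1,\dots,w_k$ of $W$, define
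\[
\omega(s)=\prod_\lambda(s+\lambda)^{-\theta_\lambda n_\lambda}\;\Phi(s)w_1\wedge\dots\wedge\Phi(s)w_k .
\]
The determinant of $g_\lambda$ on $W$ is $e^{2\pi\ii\theta_\lambda n_\lambda}$, so $\omega$ is single-valued.

Near $-\lambda$, Lemma~\ref{lem:local}(a) writes the solutions in $\Phi W$ as $H(s)(s+\lambda)^{\theta_\lambda E_\lambda}y$, with $y$ in a subspace invariant under $E_\lambda$. This subspace has a basis $y_1,\dots,y_k$ with $n_\lambda$ vectors in $\ran E_\lambda$ and the rest in $\ker E_\lambda$. Up to a nonvanishing holomorphic factor,
\begin{equation}\label{eq:wedge}
\omega(s)=H(s)y_1\wedge\dots\wedge H(s)y_k .
\end{equation}
Hence $\omega$ is entire. By Lemma~\ref{lem:local}(c), it grows exactly like $|s|^{k/2-pn_A-qn_B}=|s|^N$. So it is a polynomial of degree $N$, and $N$ is a nonnegative integer.

Work in an orthonormal eigenbasis of $A$, and choose a coordinate of $\omega$ that is not identically zero. It is a $k\times k$ minor. Suppose that $h_a$ of its rows belong to the eigenvalue $a$, so that $\sum_ah_a=k$. By \eqref{eq:wedge}, these $h_a$ rows have rank at most $n_a$ at $s=-a$. The minor therefore vanishes there to order at least $h_a-n_a$. Counting zeros gives $N\ge k-n_A$.

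If $N=0$, then $\omega$ is constant, so $\Phi(s)W=W$ for all $s$. Differentiating gives $M(s)W\subset W$. Thus $W$ is invariant under all residues, and hence under $A$ and $B$.
\end{proof}

\subsection{Groups Generated by Pseudo-Reflections}

The next lemma is a variant of known results of Beukers and Heckman \cite{bh} and of those collected in \cite[Ch.~1]{katz}. We prove the form we need.

\begin{lemma}\label{lem:group}
Let $k\ge2$, and let $\Delta\subset\GL_k(\CC)$ be irreducible and generated by pseudo-reflections. Assume either that
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item no generator has determinant $\pm1$; or that
\item $\Delta$ contains a transvection and a pseudo-reflection of determinant $-1$.
\end{enumerate}
Then $\Delta$ is finite and primitive, or its Zariski closure $G$ contains $\SL_k(\CC)$.
\end{lemma}

\begin{proof}
\emph{Primitivity.} Suppose that $\Delta$ permutes the summands of a nontrivial decomposition. It does so transitively, and some generator $r$ moves a summand. Then $r-I$ is injective on that summand, so all summands are lines. Every element of $\Delta$ is then monomial, hence diagonalizable, which excludes (b). A cycle of $r$ of length $l\ge2$ gives $l$ distinct eigenvalues whose ratios are $l$-th roots of unity. The only eigenvalues of $r$ are $1$ and $\det r$, so $\det r=-1$. This excludes (a). Thus $\Delta$ is primitive.

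\emph{The identity component $G^\circ$.} By Clifford's theorem, $\CC^k$ is a direct sum of irreducible $G^\circ$-modules. Suppose that they are all lines. The weight spaces of $G^\circ$ are permuted by $\Delta$, so $G^\circ$ is scalar. For each generator $r$, the power $r^{[G:G^\circ]}$ is then scalar with eigenvalue $1$, so it equals $I$. Hence $\det G$ is finite, $G^\circ$ is trivial, and $\Delta$ is finite.

Otherwise some irreducible $G^\circ$-submodule $U$ has dimension at least $2$. For each generator $r$, it meets the fixed hyperplane of $r$, so $rU\cap U\ne0$ and $rU=U$. Therefore $U=\CC^k$, and the Lie algebra $\mathfrak g$ of $G$ acts irreducibly. We show that it contains $\mathfrak{sl}_k$.

\emph{A grading.} Take a pseudo-reflection $r\in\Delta$ with $\det r\ne\pm1$ in case (a), and with $\det r=-1$ in case (b). Let $V$ be its fixed hyperplane and $\CC e$ its other eigenline. Let $e^*$ be the functional with kernel $V$ and $e^*(e)=1$. We claim that
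\begin{equation}\label{eq:grading}
\mathfrak g=\mathfrak g_0\oplus(U_1\otimes e^*)\oplus(e\otimes U_2),\qquad U_1\subset V,\quad U_2\subset V^*,
\end{equation}
where $\mathfrak g_0$ is the part of $\mathfrak g$ that preserves $\CC e$ and $V$. In case (a), these are the three eigenspaces of conjugation by $r$.

In case (b), $\mathfrak g$ contains the logarithm $v\otimes f$ of a transvection, where $f(v)=0$. As $G^\circ$ acts irreducibly, neither $g\mapsto e^*(gv)$ nor $g\mapsto f(g^{-1}e)$ vanishes identically on $G^\circ$. As $G^\circ$ is an irreducible variety, neither does their product. After conjugating the transvection, we may therefore assume $e^*(v)f(e)\ne0$. Then
\[
h=\frac{v\otimes f+r(v\otimes f)r^{-1}}{2e^*(v)f(e)}=e\otimes e^*-\pi\in\mathfrak g ,
\]
where $\pi$ is a rank-one projector that kills $e$ and has range in $V$. The $(-1)$-eigenspace of conjugation by $r$ on $\mathfrak g$ lies in $\Hom(\CC e,V)\oplus\Hom(V,\CC e)$ and is stable under $[h,\cdot]$. This operator has eigenvalues in $\{-1,-2\}$ on the first summand and in $\{1,2\}$ on the second. So the eigenspace splits accordingly, which proves \eqref{eq:grading}.

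\emph{Conclusion.} Taking brackets shows that $\mathfrak g_0$ preserves $U_1$ and $U_2$. By \eqref{eq:grading}, both $\CC e\oplus U_1$ and the annihilator of $U_2$ in $V$ are then $\mathfrak g$-invariant. Irreducibility gives $U_1=V$ and $U_2=V^*$. These two blocks generate $\mathfrak{sl}_k$.
\end{proof}

\section{Proofs for a Fixed Guidance Strength}\label{app:fixed}

\subsection{Proof of Theorem~\ref{thm:fixed}}

Commuting pairs are solvable by Theorem~\ref{thm:class}(a). Conversely, suppose that the flow has a closed form, so that $\Gamma$ is virtually solvable. By \eqref{eq:orders}, neither $\zeta$ nor $\xi$ has order dividing $4$ or $6$.

Each of the $2d$ generators $g_\lambda$ is a diagonalizable pseudo-reflection, so it acts nontrivially on exactly one factor of a composition series of $\CC^d$. Consider a factor of dimension $k$. Suppose that $n_A$ generators from $A$ and $n_B$ generators from $B$ act nontrivially on it. Taking determinants in Lemma~\ref{lem:local}(c) gives
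\begin{equation}\label{eq:dets}
\zeta^{n_A}\xi^{n_B}=(-1)^k .
\end{equation}
We claim that $n_A+n_B\ge2k$, with equality only if $k=n_A=n_B=1$.
\begin{itemize}[leftmargin=*]
\item Let $k=1$. None of $1,\zeta,\xi,\zeta^2,\xi^2$ equals $-1$. So the only solution of \eqref{eq:dets} with $n_A+n_B\le2$ is $n_A=n_B=1$.
\item Let $k\ge2$. The group induced on the factor is virtually solvable, so its closure does not contain $\SL_k(\CC)$. By Lemma~\ref{lem:group}(a), it is finite and primitive. By Fact~\ref{fact:st}, $k=2$ and all nontrivially acting generators have order $5$. Since $\zeta\xi=-1$, they all come from the same matrix. By \eqref{eq:dets}, their number is a positive multiple of $5$, which exceeds $2k$.
\end{itemize}
Summed over the factors, both $n_A+n_B$ and $2k$ give $2d$. So equality holds for every factor.

In particular, the first term of the composition series is an invariant line with $n_A=n_B=1$. Lemma~\ref{lem:degree} gives $N=0$, so this line is a common eigenline of $A$ and $B$. It is spanned by a real vector, since the eigenvalues are simple. The flow restricted to its orthogonal complement again has a closed form. By induction, $AB=BA$. \qed

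\subsection{Proof of Proposition~\ref{prop:examples}}

In each case the two matrices neither commute nor have the same spectrum, so the pair does not split. Since $d=2$, it suffices to find a $\Gamma$-invariant line. Then $\Gamma$ is triangularizable, and Fact~\ref{fact:galois} applies.

\paragraph{(a)} Here $p=3/4$ and $q=-1/4$. Let $y=(s+2,-1)^T$ and $D=(s+1)(s+3)$. Direct computation gives
\[
y'=e_1,\qquad (A+s)^{-1}y=e_1,\qquad (D'/D)\,y-(B+s)^{-1}y=e_1 .
\]
Hence $z=D^{-1/4}y$ solves $z'=Mz$. Continuation multiplies it by scalars, so it gives an invariant line.

\paragraph{(b)} Here $p=2$ and $q=-3/2$. Let $w=(-1/8,1)^T$ and $y=(A+s)^2w-9(A+s)e_2$. The second coordinate of $y$ is $(s+1)(s+7)$, so
\[
y'-2(A+s)^{-1}y=9e_2=-\tfrac32\bigl[(B+s)^{-1}-(s+1)^{-1}I\bigr]y .
\]
Hence $z=(s+1)^{-3/2}y$ solves $z'=Mz$ and gives an invariant line.

\paragraph{(c)} The finite singular points are $0$, $-a$ and $-b$. By Lemma~\ref{lem:local}, $g_a-I$ and $g_b-I$ have rank at most one. The kernels of $A$ and $B$ meet at the angle $\varphi$, so the residue at $0$ has the eigenvalue $(1+\tilde\gamma)/2$. If $\tilde\gamma$ is even, then $g_0$ has the eigenvalue $-1$. By Lemma~\ref{lem:local}(c), $g_ag_b$ is conjugate to $-g_0^{-1}$, so it fixes some $w\ne0$. Then $(g_b-I)w=(g_a^{-1}-I)w$. If this vector is zero, then $w$ is fixed by $g_a$ and $g_b$. Otherwise it spans the ranges of both $g_a-I$ and $g_b-I$. In either case there is a line invariant under $g_a$ and $g_b$, and hence under $\Gamma$. \qed

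\section{Proof That the Entropy Formula Is the Only Relation (Theorem~\ref{thm:entropy})}\label{app:entropy}

Let $G$ be the Zariski closure of $\Gamma$. We first show that $G\supset\SL_d(\CC)$ under either hypothesis. We then include the mean shift and deduce the theorem.

\subsection{The Galois Group Under Hypothesis (a)}

Let $\nu_d$ be a common multiple of the orders of the groups in Fact~\ref{fact:st} with $k=d$. Define $\mathcal U_{\gamma,d}$ as the set of positive definite pairs with $2d$ distinct eigenvalues such that
\begin{enumerate}[label=(U\arabic*),leftmargin=*]
\item $\Gamma$ spans the full matrix algebra;
\item $g_\lambda\ne I$ for every eigenvalue $\lambda$ of $A$ or $B$;
\item $g^{\nu_d}\ne I$ for some $g\in\Gamma$.
\end{enumerate}
This set is open, because monodromy depends continuously on the pair.

For a pair in this set, $\Gamma$ is irreducible and generated by pseudo-reflections. If $\gamma\notin\Z$, their determinants $\zeta,\xi$ differ from $\pm1$. If $\gamma\in\Z$, one of $p,q$ is an integer and the other is half an odd integer. By Lemma~\ref{lem:local} and (U2), the generators then include a transvection and a pseudo-reflection of determinant $-1$. In both cases Lemma~\ref{lem:group} and (U3) give $G\supset\SL_d(\CC)$.

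It remains to show that $\mathcal U_{\gamma,d}$ has full measure. Fix $2d$ distinct positive numbers and take $A=\diag(a_i)$ and $B=O\diag(b_i)O^T$, with $O\in\SO(d)$. Each monodromy matrix is real-analytic in $O$. If (U1)--(U3) hold for one $O$, they are witnessed by the nonvanishing of finitely many analytic functions. Since $\SO(d)$ is connected, they then hold for almost every $O$. By Fubini's theorem in spectral coordinates, it suffices to find one such $O$ for almost every choice of eigenvalues.

\paragraph{Perturbing a commuting pair.}
Take $O=e^{\varepsilon\Omega}$, where $\Omega$ is real and skew-symmetric with all off-diagonal entries nonzero. Let $\rho_\varepsilon$ denote the monodromy. At $\varepsilon=0$ the flow is $\diag(f_i)$, where $f_i$ is a constant multiple of $(s+a_i)^p(s+b_i)^q$. So $\rho_0=\diag(\chi_i)$ for characters $\chi_i$. These are distinct, because $\zeta$ and $\xi$ are not both $1$. For $\ell\in\ker\rho_0$, variation of constants gives $\rho_\varepsilon(\ell)=I+\varepsilon T(\ell)+O(\varepsilon^2)$, where
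\[
T(\ell)_{ij}=q\,\Omega_{ij}\int_\ell\eta_{ij}\,ds,\qquad \eta_{ij}=\frac{f_j}{f_i}\cdot\frac{b_i-b_j}{(s+b_i)(s+b_j)} .
\]
We claim that, for almost every choice of eigenvalues and all $i\ne j$, some $\ell\in\ker\rho_0$ has $T(\ell)_{ij}\ne0$.

\paragraph{Noninteger $\gamma$.}
Suppose that all these integrals vanish for some $i\neq j$. Continuation changes a primitive $\Psi$ of $\eta_{ij}$ by affine maps $\Psi\mapsto(\chi_j/\chi_i)(\ell)\Psi+c(\ell)$. Commutators of loops lie in $\ker\rho_0$, so these affine maps commute. One of them has multiplier $\zeta\ne1$, so they have a common fixed point. After adding a constant to $\Psi$, we may assume $c\equiv0$.

Then $h=\Psi f_i/f_j$ is single-valued, with at most power growth at each singular point and at infinity. It is therefore rational, and it satisfies
\[
h'+\kappa h=\frac{b_i-b_j}{(s+b_i)(s+b_j)},\qquad \kappa=\bigl(\log(f_j/f_i)\bigr)' .
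\]
The poles of $\kappa$ are simple, with noninteger residues $\pm p,\pm q$. A pole of $h$ would thus give the left side a pole of order at least two, so $h$ is a polynomial. Since $\kappa=O(s^{-2})$ at infinity, $h$ is constant. The pole of $\kappa$ at $-a_i$ now forces $h=0$, which contradicts the equation.

\paragraph{Integer $\gamma$.}
Take the simple loop around a point $s_0$, and choose $c$ and $\alpha$, as follows:
\[
(s_0,c,\alpha)=(-a_i,\,b_j,\,q-1)\ \text{ if $\gamma$ is odd},\qquad
(s_0,c,\alpha)=(-b_j,\,a_j,\,p)\ \text{ if $\gamma$ is even}.
\]
This loop lies in $\ker\rho_0$, and $\alpha\notin\Z$. Up to a nonzero constant, $\eta_{ij}=(s+c)^\alpha w(s)$, where $w$ does not depend on $c$. The function $w=\sum_kw_k(s-s_0)^k$ has a pole of order $n\geq1$ at $s_0$, with $n=p$ in the odd case and $n=1-q$ in the even case. The residue of $(s+c)^\alpha w(s)$ is
\[
\sum_{k=0}^{n-1}w_{-k-1}\binom\alpha k(s_0+c)^{\alpha-k}.
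\]
The coefficient with $k=n-1$ is nonzero, so this sum vanishes for only finitely many $c$. The claim therefore holds outside a null set of eigenvalues.

\paragraph{Checking the conditions.}
Let $\varepsilon\to0$ through nonzero values. Distinct characters are linearly independent. So the algebra spanned by the image of $\rho_\varepsilon$ contains elements converging to each diagonal matrix unit $E_{ii}$. It also contains $(\rho_\varepsilon(\ell)-I)/\varepsilon$, which converges to $T(\ell)$. By the claim, it contains elements converging to every $E_{ij}$, which gives (U1) for small $\varepsilon$.

Condition (U2) is automatic where the exponent is not an integer. Where it is an integer, the simple loop has $T(\ell)\ne0$ by the preceding paragraph. Finally, $\rho_\varepsilon(\ell)^{\nu_d}=I+\varepsilon\nu_dT(\ell)+O(\varepsilon^2)$ gives (U3).

\subsection{The Galois Group Under Hypothesis (b)}

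\emph{$\Gamma$ is irreducible.} Let $W\ne0$ be invariant, and use the notation of Lemma~\ref{lem:degree}. Since $N$ is an integer, so is $\gamma(n_B-n_A)$. As $|n_B-n_A|\le d$, the hypothesis on $\gamma$ forces $n_A=n_B$. Then $2N=k-n_A\le N$, so $N=0$ and $W$ is invariant under $A$ and $B$. So is its Hermitian complement $W^\perp$.

Let $e$ be a real eigenvector for a simple eigenvalue. It lies in $W$ or in $W^\perp$. The smallest real subspace containing $e$ and invariant under $A$ and $B$ is $\R^d$. Hence one of $W,W^\perp$ is $\CC^d$, and so $W=\CC^d$.

\emph{$\Gamma$ is primitive.} Each generator has its spectrum in $\{1,\zeta\}$ or $\{1,\xi\}$. If it permuted the summands of a decomposition in a cycle of length $l\ge2$, it would have $l$ distinct eigenvalues whose ratios are $l$-th roots of unity. This is impossible, since $\zeta,\xi\ne-1$.

\emph{$G$ contains $\SL_d(\CC)$.} We first choose a generator $r$ that is a pseudo-reflection of order greater than the bound in Fact~\ref{fact:st}.
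\begin{itemize}[leftmargin=*]
\item If $d\ge3$, take the generator at a simple eigenvalue. Its order exceeds $3$ by \eqref{eq:orders}, since $2\gamma,3\gamma\notin\Z$.
\item If $d=2$, all four eigenvalues are simple, since neither matrix is scalar. The orders of $\zeta$ and $\xi$ do not divide $4$, and they are not both odd because $\zeta\xi=-1$. So one of them exceeds $5$.
\end{itemize}
Let $\Delta$ be the subgroup generated by the $\Gamma$-conjugates of $r$. By Clifford's theorem and primitivity, $\CC^d$ is a direct sum of copies of one irreducible $\Delta$-module. There is only one copy, because $r-I$ has rank one. Lemma~\ref{lem:group}(a) and Fact~\ref{fact:st} now show that the closure of $\Delta$ contains $\SL_d(\CC)$.

\subsection{Including the Mean Shift}

\emph{Equation \eqref{eq:ode} has no rational solution.} Suppose that $z$ is one. If $z$ has a pole of order $n\ge1$, comparing leading terms shows that $-n$ is an eigenvalue of the residue of $M$ there. So the pole is at $-b$ for an eigenvalue $b$ of $B$, and $q=-n$. This can happen only under hypothesis (a).

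In that case \eqref{eq:ode} has a solution $z_0$ holomorphic at $-b$ with $z_0(-b)=-\delta$. Indeed, this constant term cancels the pole, and $kI-qQ_b$ is invertible for all $k\ge1$. Then $z-z_0$ is a homogeneous solution that is single-valued near $-b$ and has a pole there. Together with the $d-1$ holomorphic solutions of Lemma~\ref{lem:local}(b), it forms a single-valued basis. So $g_b=I$, contrary to (U2).

Thus $z$ is a polynomial. Since $M\sim\frac1{2s}I$ at infinity, a positive degree would have to equal $1/2$, so $z$ is constant. The residues at the points $-a$ give $P_az=0$ for all $a$, so $z=0$. The residues at the points $-b$ then give $\delta=0$, a contradiction.

\emph{The affine Galois group.} The vector $(z,1)$ solves a Fuchsian system of size $d+1$. Its Picard--Vessiot field $\EE$ is generated by the entries of $\Phi$ and $\psi$. An element $(g,t)$ of its Galois group $\widehat G$ acts by
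\begin{equation}\label{eq:action}
\Phi\mapsto\Phi g,\qquad\psi\mapsto\psi+\Phi t ,
\end{equation}
so $\widehat G$ acts by affine maps on the solutions of \eqref{eq:ode}. The map $(g,t)\mapsto g$ sends $\widehat G$ onto $G$. Its kernel is an algebraic group of translations, hence a linear subspace, and it is $G$-invariant. So it is $0$ or $\CC^d$.

Suppose that the kernel is $0$. The element with $g=-I$, which exists by Lemma~\ref{lem:local}(c), is then central. It fixes exactly one solution, so all of $\widehat G$ fixes that solution. By the Galois correspondence this solution is rational, which we have excluded. Therefore
\[
\widehat G\supset\mathcal H:=\SL_d(\CC)\ltimes\CC^d .
\]

\subsection{Explicit Functions Do Not Reduce the Group}

Take a $(d-1)$-tower containing the coefficients of $F$. Pass to a smaller disc and, at each step, adjoin all roots or all solutions of the defining equation. Each $\LL_{k+1}/\LL_k$ is then a Picard--Vessiot extension. Its group is finite, or contained in $(\CC,+)$, or contained in $\GL_{d-1}(\CC)$. In each case its dimension is at most $(d-1)^2$.

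We show by induction that $\Gal(\EE\LL_k/\LL_k)\supset\mathcal H$; the idea is that of \cite{singer}. The case $k=0$ was just proved. Apply the Galois correspondence to the Picard--Vessiot extension $\EE\LL_{k+1}/\LL_k$. It shows that $\mathcal K=\Gal(\EE\LL_{k+1}/\LL_{k+1})$ restricts to a closed normal subgroup of $\Gal(\EE\LL_k/\LL_k)$ of codimension at most $(d-1)^2$. Hence $\mathcal K\cap\mathcal H$ is normal in $\mathcal H$, with codimension at most $(d-1)^2<d^2-1$.

Proper closed normal subgroups of $\SL_d(\CC)$ are finite, so $\mathcal K\cap\mathcal H$ maps onto $\SL_d(\CC)$. By normality it contains the translations by $(g-I)t$ for all $g\in\SL_d(\CC)$ and $t\in\CC^d$. These generate all translations. So $\mathcal K\supset\mathcal H$, which completes the induction.

Now apply \eqref{eq:action} to the identity $F(s;m(s),C(s))=0$. The coefficients of $F$ are fixed, so by \eqref{eq:law}, for every $(g,t)\in\mathcal H$,
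\[
F\Bigl(s;\ \mu_c+\psi+\Phi\bigl(g(m_S-\mu_c)+t\bigr),\ \Phi gC_Sg^T\Phi^T\Bigr)=0 .
\]
Fix $s$. Any two complex symmetric matrices with the same nonzero determinant are congruent under $\SL_d(\CC)$. So the last argument ranges over all symmetric $C$ with $\det C=\det C(s)$. For each $g$, the middle argument ranges over $\CC^d$ as $t$ varies. This proves Theorem~\ref{thm:entropy}. \qed

\subsection{Proof of Corollary~\ref{cor:stats}}

Suppose that one of the listed functions, call it $f(s)$, is $(d-1)$-explicit. We may adjoin to its tower the entries of $v$, $\log\det(A+s)$ and, by \eqref{eq:det}, $\log\det C(s)$.

For (i) and (ii), apply Theorem~\ref{thm:entropy} to $v^TCv-f$, $v^Tm-f$, $\tr C-f$, $\det(C-fI)$, or the coordinates of $Cf\wedge f$. Since $d\ge2$, none of these expressions vanishes on the whole set $\{\det C=\det C(s)\}$, a contradiction.

For the divergence, use
\[
\tr\bigl((A+s)^{-1}C\bigr)+(m-\mu_c)^T(A+s)^{-1}(m-\mu_c)-d+\log\frac{\det(A+s)}{\det C(s)}-2f .
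\]
For the squared Fr\'echet distance $f$, let $\beta_1,\dots,\beta_d$ be the eigenvalues of $(A+s)C$, and use
\[
\prod_{\epsilon\in\{\pm1\}^d}\Bigl((m-\mu_c)^T(m-\mu_c)+\tr(C+A+s)-2\sum_i\epsilon_i\sqrt{\beta_i}-f\Bigr).
\]
The product is a symmetric polynomial in the $\beta_i$, so both expressions are polynomials in $(m,C)$. Both vanish at $(m(s),C(s))$. Neither vanishes for all $m$ when $C=C(s)$, which again contradicts the theorem. \qed

\end{document}
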